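# A SHORT PROOF OF THE SAMPLE-THEN-COMMIT THEOREM FOR LLM-ASSISTED PROBLEM SOLVING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why should a proof search finish the first sufficiently cheap decomposition it finds? In the model of LLM harnesses introduced by Anonymous (2026), this policy is optimal even among policies that interleave many partial proofs. The original argument follows a potential function through the partly solved search tree.

We give a proof that keeps no record of the search state. Each operation earns a reward that depends only on its own outcome and has mean at most one. Every finished proof collects at least a fixed total, and the sample-then-commit policy collects exactly that total, using only operations of mean reward one. Short inductions then give the model's two competitive guarantees: $H+1$ for ancestor dovetailing and $(H+1)\alpha^{2H}$ for value-guided search.

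## 1 INTRODUCTION

How can we show that no harness beats a given one? A harness may request many decompositions of a statement, prove parts of several, abandon them, and return to them later. A lower bound on its cost must cover all such behavior.

Anonymous (2026), which we call the source paper, obtains such a bound in its main structural theorem. At each statement, an optimal policy either insists on a direct proof, or samples until a decomposition meets a threshold and then finishes that decomposition. The proof first solves a one-level Pandora problem with a potential function. It then defines a second potential on every partly solved tree, bounds its drift under each kind of operation, and shows that a local decrease cannot grow on its way to the root.

We examine only the finished proof. However it was found, it contains certain successful operations, and each of these is expensive to obtain in a sense that can be fixed before the search begins.

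**Our Contribution.** We reprove the three principal theorems of the source paper at full strength, keeping their numbers for ease of comparison.

For the *optimal policy* (Theorem 5.2), we replace the Pandora lemma, both potentials and the propagation argument with linearity of expectation and the identity
$$(\rho-X)^+ + X=\max\{\rho,X\}.$$
This is our main simplification. The proof also dispenses with the hypothesis that completion costs are finite.

For *value-guided search* (Theorem 5.3), which rests on Theorem 5.2, one pathwise inequality replaces the separate comparisons with direct proof and with sampling. We also determine the algorithm's exact worst-case ratio for every accuracy $\alpha$. The source paper does so for $\alpha=1$.

For *ancestor dovetailing* (Theorem 4.2), we count the rounds that pass through each node. This removes the coupling with an optimal plan, the bookkeeping of completed and discarded operations, and the separate proof that a static plan is optimal. The matching lower bound was already short, and we include the original argument for completeness.

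The model and the algorithms are due to the source paper. Our proofs invoke none of its lemmas and no result from search theory.

## 2 RELATED WORK

Our model comes from the study of LLM harnesses, and our technique from the study of costly search.

### 2.1 Orchestration and Proof Search

To our knowledge, the source paper contains the only earlier proofs of these theorems. The closest other work on harnesses is LEVER (Jain et al., 2026), which searches AND/OR proof graphs, redraws decompositions, and backs up estimates of remaining cost. Its exactness result identifies the backed-up value, under exact priors, with the cost of a cheapest solution subgraph. It leaves the analysis of noisy estimates open.

### 2.2 Pandora's Box and Amortization

Reservation values are due to Weitzman (1979). The idea of exchanging an inspection cost for an outcome-dependent payment of the same mean is taken from the proof of Weitzman's theorem by Kleinberg et al. (2016). The quantity $\max\{\rho,X\}$ is its cost-minimizing form (Singla, 2018), and Weber's (1992) proof of the Gittins index theorem is a forerunner.

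This method has been extended to staged and nested inspection (Gupta et al., 2019; Bowers & Waggoner, 2024; Zhang, 2026) and to selection among Markov decision processes (Chawla et al., 2024). Our observation is that, once proof attempts are amortized too, the payments telescope over a proof tree. Each subproblem then has a deterministic price, and the prices of a conjunction add.

The stopping rule of value-guided search is a ski-rental rule with a falling purchase price. Chawla et al. (2020) use that viewpoint for correlated Pandora problems.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

A *node* is an occurrence of a statement. Some nodes are initially certified, and the goal is to certify a target $r$. Three operations, each of unit cost, are available at a revealed, uncertified node $a$:

1. **Direct attempt.** It certifies $a$ with probability $q_a$.
2. **Decomposition call.** It reveals a finite, possibly empty, set of children $A\sim Q_a$.
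3. **Conditional attempt.** For a nonempty $A$ already returned at $a$, it succeeds with probability $q_{a,A}$. After a success, $a$ is certified as soon as every member of $A$ is.

Outcomes are independent and verification is free. We put $q_{a,\emptyset}=q_a$ and $1/0=\infty$. New proofs are not shared between occurrences, so distinct children have disjoint subtrees. There is no infinite chain of nested subproblems, which permits recursion and induction from children to parents. The *full height* is the largest number of nodes on such a chain that are not initially certified.

**The Benchmark.** A policy may be adaptive and randomized. Its cost $C$ is the number of operations it performs until the target is certified, with $C=\infty$ if this never happens. Let $V(a)$ be the infimum of $\mathbb E[C]$ for a fresh target $a$, over policies that know all the probabilities and distributions. Put $\mathrm{OPT}=V(r)$. An online algorithm is not given these parameters.

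**Completion Costs.** We define a candidate value $v$ recursively. At initially certified nodes, $v(a)=0$. Elsewhere,
$$d_a=\frac1{q_a},\qquad X_a(A)=\frac1{q_{a,A}}+\sum_{b\in A}v(b),\qquad v(a)=\min\{d_a,\rho_a\},\tag{3.1}$$
where the *reservation value* $\rho_a$ solves
$$\mathbb E_{A\sim Q_a}\big[(\rho_a-X_a(A))^+\big]=1.\tag{3.2}$$
If $X_a(A)$ is finite with positive probability, the left side is a continuous, unbounded function of $\rho_a$ that starts at zero and increases strictly once positive. Hence there is a unique finite solution. Otherwise, or if decomposition is unavailable at $a$, we set $\rho_a=\infty$. We read $(\rho-\infty)^+$ as zero, even for $\rho=\infty$.

The source paper defines $X_a$ using $V$ in place of $v$. Theorem 5.2 shows that $V=v$, so the definitions agree.

## 4 DETERMINISTIC DECOMPOSERS

Suppose first that every call at $a$ returns the same set $D(a)$.

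### 4.1 The Optimal Proof Plan

**Proposition 4.1.** *At every node that is not initially certified,*
$$V(a)=\min\Big\{\frac1{q_a},\ 1+\frac1{q_{a,D(a)}}+\sum_{b\in D(a)}V(b)\Big\}.\tag{4.1}$$

This is a special case of Theorem 5.2 below, since here $\rho_a=1+X_a(D(a))$. The proof of that theorem uses nothing from this section.

### 4.2 Ancestor Dovetailing

The algorithm repeats the following round until $r$ is certified.

> **Ancestor dovetailing**
>
> (1) Choose a downward path of revealed, uncertified nodes from $r$ to a node that has had no successful conditional attempt. Call that node the *frontier*.
>
> (2) Starting from $r$, make one direct attempt at each node of the path. A success ends the round.
>
> (3) If all fail, call the decomposer at the frontier. If its decomposition is already known, make one conditional attempt instead, or do nothing if the decomposition is empty.

A path always exists, because an uncertified node whose conditional attempt has succeeded has an uncertified child. The source paper selects the frontier by a tree traversal. Our analysis allows any choice.

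**Theorem 4.2 (Tight height bound).** *If the full height is at most $H$, the expected cost of ancestor dovetailing is at most $(H+1)\,\mathrm{OPT}$. For each $H\ge1$, every randomized online algorithm has competitive ratio at least $H+1$ on these instances.*

The expected number of rounds through a node satisfies (4.1) with an inequality in place of the equality. Appendix B gives the proof.

## 5 STOCHASTIC DECOMPOSERS

We now allow arbitrary distributions $Q_a$.

### 5.1 Rewards in Place of Costs

**Definition 5.1 (Rewards).** A proof attempt with success probability $q$ earns $1/q$ if it succeeds and $0$ if it fails. A decomposition call at $a$ that returns $A$ earns $(\rho_a-X_a(A))^+$.

Call an operation *futile* if it is an attempt with $q=0$ or a call with $\rho_a=\infty$. A futile operation has mean reward zero. Every other operation has mean reward one, by $q\cdot(1/q)=1$ or by (3.2).

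For example, suppose that $X_a(A)$ is equally likely to be $3$ or $20$, so that $\rho_a=5$. A policy that waits for the cheap route earns $2$ on finding it and $3$ on completing it optimally. Its cost is random with mean $5$, while its reward is $5$ almost surely.

### 5.2 The Optimal Policy

**Theorem 5.2 (Sample-then-commit).** *Every node satisfies $V(a)=v(a)$. The following rule, applied at each node that is not initially certified, is optimal.*

- *If $d_a\le\rho_a$, repeat direct attempts until one succeeds.*
- *Otherwise, call the decomposer until it returns a set $A$ with $X_a(A)\le\rho_a$. Repeat the conditional attempt for $A$ until it succeeds, and apply the rule to each member of $A$.*

In particular, if every output at $a$ is empty, then $\rho_a=d_a+1$ and direct proof is optimal.

Any run that certifies $a$ earns at least $v(a)$, and this rule earns no more. The full proof is in Appendix A.

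### 5.3 Recursive Value-Guided Decomposition

The online algorithm now receives a fixed estimate $\widehat X_a(A)$ for each route it sees. This includes the direct route $A=\emptyset$, for which $X_a(\emptyset)=d_a$. For some unknown $\alpha\ge1$,
$$X_a(A)/\alpha\le\widehat X_a(A)\le\alpha X_a(A).\tag{5.1}$$

> **Value-guided search at $a$**
>
> (1) If $a$ is initially certified, return.
>
> (2) Let $A_0=\emptyset$, let $A_1,A_2,\dots$ be the outputs of successive decomposition calls, and put $M_t=\min_{0\le n\le t}\widehat X_a(A_n)$. Stop after $T=\inf\{t\ge0:M_t\le t+1\}$ calls.
>
> (3) Select the earliest route with estimate $M_T$. Repeat its direct or conditional attempt until success, then recurse on its members in turn.

**Theorem 5.3 (Value guidance).** *If the full height is at most $H$, the expected cost of value-guided search is at most $R_H\,\mathrm{OPT}$, where*
$$R_H=\alpha^{2H}+\sum_{i=1}^H\alpha^{2i-1}\le(H+1)\alpha^{2H}.$$

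The constant $R_H$ solves the recurrence obtained in the source paper. Appendix C derives that recurrence from one comparison with the optimal policy, and shows that $R_H$ is the exact worst-case ratio of this algorithm.

## 6 CONCLUSION

Once costs are exchanged for rewards, the lower bound on all adaptive policies becomes a sum over one finished proof. Abandoned work needs no analysis, because its rewards are nonnegative.

The argument needs disjointness only among the members of a single decomposition. Thus Theorem 5.2 still holds when alternative decompositions share lemmas, provided that no node is reachable from two members of the same decomposition. If one proof may use a lemma twice, our sum counts its reward twice, and a different argument is needed.

## AI DECLARATION

This paper was written by an AI system. Its proofs have not been machine-checked.

# APPENDIX

## A PROOF OF THEOREM 5.2

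*Proof.* Fix a policy with target $a$. Let $W_t$ be the reward of its $t$-th operation, with $W_t=0$ for $t>C$, and let $W=\sum_tW_t$. Each operation is chosen before its outcome is drawn, and its reward is nonnegative with mean at most one. So, as in Wald's identity,
$$\mathbb E[W]=\sum_{t\ge1}\mathbb E[W_t]\le\sum_{t\ge1}\Pr[C\ge t]=\mathbb E[C],\tag{A.1}$$
with equality if the policy uses no futile operation.

**Every proof earns at least $v$.** We show by induction that, once a node $b$ is certified, the operations in its subtree have earned at least $v(b)$. This is trivial if $b$ is initially certified, and a direct success earns $d_b\ge v(b)$. If $b$ is certified through $A$, then the call that returned $A$, the successful conditional attempt, and the disjoint subtrees of the members of $A$ have together earned at least
$$(\rho_b-X_b(A))^++\frac1{q_{b,A}}+\sum_{u\in A}v(u)=\max\{\rho_b,X_b(A)\}\ge v(b).\tag{A.2}$$
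A policy of finite expected cost certifies $a$ almost surely, so (A.1) gives $V(a)\ge v(a)$. This finishes the proof if $v(a)=\infty$.

**The rule earns exactly $v$.** We show by induction that, from a node $b$ with $v(b)<\infty$, the rule uses no futile operation and almost surely finishes with reward $v(b)$. This is clear if $b$ is initially certified or $d_b\le\rho_b$. Otherwise $v(b)=\rho_b$, and by (3.2) each sample is accepted with positive probability. Rejected samples and failed attempts earn nothing. The accepted set has $X_b(A)\le\rho_b<\infty$, so $q_{b,A}>0$ and the induction hypothesis applies to its members. The total reward is therefore the left side of (A.2), which equals $\rho_b$.

Equality in (A.1) now shows that the rule has expected cost $v(a)$. □

## B PROOF OF THEOREM 4.2

*Proof of the upper bound.* Let $K_a$ count the rounds whose path contains $a$. We show by induction that $\mathbb E[K_a]\le V(a)$. Initially certified nodes have $K_a=0$.

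In a round through $a$, either an attempt at an ancestor succeeds or $a$ receives a direct attempt. Certifying $a$ or an ancestor excludes $a$ from all later paths. Given the past, each round through $a$ is thus the last one with probability at least $q_a$, and
$$\mathbb E[K_a]\le 1/q_a.$$
This suffices if $D(a)=\emptyset$.

Otherwise, a round through $a$ has frontier $a$ or passes through a child. The first round with frontier $a$ either reveals $D(a)$ or is the last such round. Each later one contains a direct success at or above $a$, or a conditional attempt at $a$. It is therefore the last with frontier $a$ with probability at least $q_{a,D(a)}$. Hence
$$\mathbb E[K_a]\le1+\frac1{q_{a,D(a)}}+\sum_{b\in D(a)}\mathbb E[K_b].$$
The two bounds and (4.1) complete the induction. There are $K_r$ rounds, and each costs at most $H+1$. □

*Proof of the lower bound (following Anonymous, 2026).* Take a chain $r=a_H\to\dots\to a_1\to a_0$ in which only $a_0$ is initially certified. Conditional attempts above $a_1$ always succeed. There are $k=H+1$ other proof actions: the $H$ direct ones and the conditional one at $a_1$. Give one of them, chosen uniformly, success probability $\delta\in(0,1)$, and give the rest probability zero. Every proof needs the chosen action, and $\mathrm{OPT}\le2H+1/\delta$.

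Fix the algorithm's coins and consider the run in which all $k$ actions always fail. If its first $t$ operations include $n_i$ attempts of action $i$, the AM–GM inequality gives
$$\Pr[C>t]\ge\frac1k\sum_{i=1}^k(1-\delta)^{n_i}\ge(1-\delta)^{t/k}.$$
Averaging over the coins and summing over $t\ge0$ in blocks of $k$ gives $\mathbb E[C]\ge k\sum_{j\ge1}(1-\delta)^j=k(1-\delta)/\delta$. Some instance therefore has ratio at least $k(1-\delta)/(1+2H\delta)$. Let $\delta\to0$. □

## C PROOF OF THEOREM 5.3

*Proof.* We have $R_0=1$ and $R_h=\alpha+\alpha^2R_{h-1}$. We show by induction that the expected cost from a node $a$ of full height at most $h$ is at most $R_hV(a)$. We may assume that $a$ is not initially certified and that $V(a)<\infty$.

Let the algorithm and the rule of Theorem 5.2 read the same sequence $A_0=\emptyset,A_1,A_2,\dots$. The rule selects some $A_N$, with $N=0$ for direct proof. It pays for $N$ calls and then pays $Y=X_a(A_N)$ in expectation, so $\mathbb E[N+Y]=V(a)$.

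For all $t\ge N$ we have $M_t\le\alpha Y$, so $T$ is almost surely finite. Moreover,
$$\max\{T,M_T\}\le\max\{N,\alpha Y\}\le\alpha(N+Y).\tag{C.1}$$
Indeed, if $T<N$, then $M_T\le T+1\le N$. If $T\ge N$, then $M_T\le\alpha Y$, and either $T=N$ or the decision to continue at time $T-1$ gives $T<M_{T-1}\le\alpha Y$.

The route $A$ selected by the algorithm has $X_a(A)\le\alpha M_T$. Its execution uses fresh randomness, so by induction its expected cost, given the samples at $a$, is at most
$$\frac1{q_{a,A}}+R_{h-1}\sum_{b\in A}V(b)\le R_{h-1}X_a(A)\le\alpha R_{h-1}M_T.$$
By (C.1), the total expected cost is at most
$$\mathbb E[T+\alpha R_{h-1}M_T]\le(\alpha+\alpha^2R_{h-1})\,\mathbb E[N+Y]=R_hV(a).\qquad\square$$

**Tightness for every $\alpha$.** We adapt the source paper's example for $\alpha=1$. Take the deterministic chain $a_H\to\dots\to a_0$, with only $a_0$ initially certified. For $L\ge1$, put $c_h=\alpha^{2(H-h)}(L+2h)$. Let direct proof at $a_h$ have expected cost $c_h$ for $h\ge1$. Let conditional proof have expected cost $c_0$ at $a_1$ and $1$ elsewhere.

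Write $x_h=X_{a_h}(\{a_{h-1}\})$. Then $x_1=c_0$ and $x_{h+1}=1+\min\{c_h,1+x_h\}$, so by induction
$$\alpha^{2(H-h+1)}L\le x_h\le1+c_{h-1}<\alpha^2c_h.$$
At $a_h$, give direct proof the estimate $\alpha c_h>1$ and give the decomposition the smaller estimate $x_h/\alpha$. The algorithm then selects the decomposition at every level, after at least $x_h/\alpha-1$ calls, and pays $c_0$ in expectation for the last conditional proof. Its expected cost is at least
$$\sum_{h=1}^H\big(\alpha^{2(H-h)+1}L-1\big)+\alpha^{2H}L=R_HL-H.$$
Since $\mathrm{OPT}\le c_H=L+2H$, the ratio tends to $R_H$ as $L\to\infty$.
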